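# Smooth Gap Functions with the Optimal Worst-Case Łojasiewicz Exponent for Vector Variational Inequalities with Positive Definite Jacobians

Claude

*Autonomous unpublished manuscript*

Ma, Huang, Wu, and O'Regan proved that the stationary points of a directionally differentiable gap function solve a vector variational inequality whose mappings are $C^1$ with positive definite Jacobians. Under the same hypothesis, we construct a $C^{m,\alpha}$ gap function of every order $s=m+\alpha>1$ that satisfies the Łojasiewicz gradient inequality with exponent $1-1/(2s)$ on bounded subsets of the feasible set. For one problem with four affine mappings, no gap function of this class has a smaller exponent, however it is defined. Two mappings suffice when $s\le2$. For locally Lipschitz gradients the optimal worst-case exponent is therefore $3/4$, against $1/2$ in the scalar case. The construction starts from an explicit $C^1$ gap function whose stationary points are solutions whenever the Jacobians are positive semidefinite with positive definite sum. For locally Lipschitz positive definite Jacobians and a bounded level set, we also determine the optimal worst-case rate of projected gradient descent with a small constant step on $C^{1,1}$ gap functions. An application to stochastic problems is included.

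## 1. Introduction

Vector variational inequalities (VVI) originate in the work of Giannessi [1] and describe equilibria governed by several criteria. A gap function represents the whole solution set as the set of zeros of one nonnegative function. For a scalar variational inequality, the regularized gap function of Fukushima [2] is continuously differentiable, and its stationary points are solutions if the Jacobian is positive definite.

Charitha and Dutta [3] and Charitha, Dutta, and Lalitha [4] developed regularized gap functions and error bounds for VVI. Ma, Huang, Wu, and O'Regan [5] minimized Fukushima's function over all scalarizations. They showed that the resulting function is directionally differentiable, and that its stationary points solve the VVI when every Jacobian is positive definite [5, Theorems 8–10]. Tanabe, Fukuda, and Yamashita [6] obtained related results for multiobjective optimization. The functions in [5, 6] are in general not differentiable. Chen et al. [7] smooth a multiobjective merit function by a log-sum-exp with a fixed parameter, which describes the solution set only approximately. Zhao et al. [8] retain the scalarizing weights as additional unknowns.

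The quantitative form of the assertion that stationary points are solutions is the Łojasiewicz gradient inequality. It has been studied for scalar gap functions in [9–11]. Rebjock and Boumal [12] showed that a $C^2$ function with exponent $1/2$ has a manifold of minimizers, so that smoothness and the exponent together constrain the solution set. We know of no earlier result determining the exponents that smooth gap functions for VVI can have.

In this paper, we settle this question under the hypothesis of [5, Theorem 10]. The best exponent that can be guaranteed for a gap function of smoothness $s>1$ is exactly $1-1/(2s)$ (Theorem 18). The lower bound places no restriction on the form of the function or on the cost of evaluating it. It comes from solution sets containing points at distance about $r^2$ that can be joined within the set only by a detour of size $r$. Losses of Lipschitz behavior of a related kind were found by Svaiter [13] for the multiobjective steepest descent direction and by Robinson [14] for programs with nonunique multipliers.

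For the upper bound, we divide each scalarized gap function by an entropy weight before minimizing. This keeps the zero set exact and makes the minimizing weights unique and positive outside the solution set. It also weakens the hypothesis needed for stationary points to be solutions: the Jacobians need only be positive semidefinite with positive definite sum (Theorem 9). The function of [5] can have spurious local minima under this weaker hypothesis.

Section 2 collects notation and known results. Section 3 constructs the gap functions, and Section 4 proves their optimality. Section 5 treats stochastic VVI.

## 2. Preliminaries

We first fix the setting. Let $K\subset\mathbb R^n$ be nonempty, closed, and convex, and let $F_1,\dots,F_p:\mathbb R^n\to\mathbb R^n$ be $C^1$ with Jacobians $J_1,\dots,J_p$. The VVI asks for $x\in K$ such that
$$
\big(\langle F_1(x),y-x\rangle,\dots,\langle F_p(x),y-x\rangle\big)\notin-\operatorname{int}\mathbb R^p_+\qquad\forall y\in K. \tag{1}
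$$
Its solution set is $S$. For $\xi$ in the unit simplex $B\subset\mathbb R^p$, put $F_\xi=\sum_j\xi_jF_j$ and $J_\xi=\sum_j\xi_jJ_j$. We use two hypotheses, neither of which requires symmetry.

**(PD)** For all $x\in K$, every $J_j(x)$ is positive definite.

**(SD)** For all $x\in K$, every $J_j(x)$ is positive semidefinite and $\sum_jJ_j(x)$ is positive definite.

For an integer $m\ge1$ and $0<\alpha\le1$, the class $C^{m,\alpha}$ consists of the $C^m$ functions whose $m$th derivatives are $\alpha$-Hölder on bounded sets. The letters $c,C$ denote positive constants that may change from line to line and may depend on the bounded set under consideration.

**Definition 1.** A function $f:\mathbb R^n\to\mathbb R$ is a *gap function* for (1) if $f\ge0$ on $K$ and $S=\{x\in K:f(x)=0\}$.

**Definition 2.** If $f$ is differentiable at $x\in K$, its *slope* $\operatorname{sl}f(x)$ is the least $\sigma\ge0$ such that
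$$
\langle\nabla f(x),x-y\rangle\le\sigma|x-y|\qquad\forall y\in K.
$$
The point $x$ is *stationary* if $\operatorname{sl}f(x)=0$. A gap function has *Łojasiewicz exponent* $\theta\in[0,1)$ if, for every bounded $D\subset K$, there is $c>0$ with
$$
\operatorname{sl}f(x)\ge cf(x)^\theta\qquad\forall x\in D\setminus S. \tag{2}
$$

Inequality (2) implies that all stationary points lie in $S$. It also implies the same inequality with any larger exponent.

Fix a symmetric positive definite matrix $G$ with largest eigenvalue $\lambda_{\max}$, and write $|d|_G^2=\langle d,Gd\rangle$. Following [2, 5], set
$$
\ell_\xi(x,y)=\langle F_\xi(x),x-y\rangle-\tfrac12|x-y|_G^2,\qquad
\varphi_\xi(x)=\max_{y\in K}\ell_\xi(x,y),\qquad
\psi(x)=\min_{\xi\in B}\varphi_\xi(x).
$$

**Lemma 3** (see [2] and [5, Lemma 7, Theorem 8]).

(i) *The unique maximizer $H_\xi(x)$ of $\ell_\xi(x,\cdot)$ on $K$ is the projection of $x-G^{-1}F_\xi(x)$ onto $K$ in the norm $|\cdot|_G$. This projection is nonexpansive in that norm. With $d=H_\xi(x)-x$ and $u=F_\xi(x)+Gd$,*
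$$
\langle u,y-H_\xi(x)\rangle\ge0\qquad\forall y\in K, \tag{3}
$$
$$
\varphi_\xi(x)=-\langle u,d\rangle+\tfrac12|d|_G^2,\qquad
\nabla\varphi_\xi(x)=u-J_\xi(x)^Td. \tag{4}
$$

(ii) *A point $x\in K$ lies in $S$ if and only if there is $\xi\in B$ with $\langle F_\xi(x),y-x\rangle\ge0$ for all $y\in K$. Moreover, $\psi$ is a gap function.*

**Lemma 4** (Danskin [15]). *Let $Y$ be a compact metric space, and let $q$ and $\nabla_xq$ be continuous on $\mathbb R^N\times Y$. Then $\min_{y\in Y}q(\cdot,y)$ is Lipschitz on bounded sets. On any open set where the minimizer $y(x)$ is unique, it is $C^1$ with gradient $\nabla_xq(x,y(x))$.*

**Lemma 5** (Ekeland; see [16]). *Let $\Phi\ge0$ be continuous on a complete metric space $(\Gamma,\rho)$, and let $\gamma_0\in\Gamma$ and $\lambda>0$. There is $\gamma\in\Gamma$ such that $\Phi(\gamma)+\lambda\rho(\gamma,\gamma_0)\le\Phi(\gamma_0)$ and $\Phi(\gamma')\ge\Phi(\gamma)-\lambda\rho(\gamma,\gamma')$ for all $\gamma'\in\Gamma$.*

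## 3. Smooth Gap Functions for VVI and Their Properties

This section introduces an explicit gap function and then regularizes it to any prescribed order. Fix any $\varepsilon>0$ and define
$$
w(\xi)=1-\varepsilon\sum_{j=1}^p\xi_j\log\xi_j,\qquad
\Psi(x)=\max\Big\{0,\ \min_{\xi\in B}\frac{\varphi_\xi(x)}{w(\xi)}\Big\}, \tag{5}
$$
where $0\log0=0$. We have $1\le w\le W:=1+\varepsilon\log p$, so $\psi/W\le\Psi\le\psi$ on $K$. Thus $\Psi$ is a gap function for each fixed $\varepsilon$. By Lemma 4, it is Lipschitz on bounded sets.

We write $\operatorname{KL}(\eta\|\xi)=\sum_j\eta_j\log(\eta_j/\xi_j)$ for the relative entropy, which is positive unless $\eta=\xi$.

**Lemma 6.** *Suppose that $t=\Psi(x)>0$. The minimum in (5) is attained at a unique $\xi=\xi(x)$, all of whose components are positive, and*
$$
\ell_\eta(x,H_\xi(x))=tw(\eta)+\varepsilon t\operatorname{KL}(\eta\|\xi)\qquad\forall\eta\in B. \tag{6}
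$$
*On the open set $\{\Psi>0\}$, the function $\Psi$ is $C^1$ with $\nabla\Psi(x)=\nabla\varphi_\xi(x)/w(\xi)$.*

*Proof.* Let $\xi$ be any minimizer. It minimizes $\eta\mapsto\varphi_\eta(x)-tw(\eta)$ on $B$, with value zero. The maximizers $H_\eta(x)$ stay in a compact set for $\eta$ near $B$. Hence Lemma 4 shows that $\varphi_\eta(x)$ is $C^1$ in $\eta$, with partial derivatives $\langle F_j(x),x-H_\eta(x)\rangle$.

If $\xi_j=0$, moving mass $\tau$ from a positive component to the $j$th one changes the objective by $\varepsilon t\tau\log\tau+O(\tau)$. This is negative for small $\tau$, so every $\xi_j$ is positive.

Put $H=H_\xi(x)$. By the multiplier rule, the number
$$
\langle F_j(x),x-H\rangle-\tfrac12|x-H|_G^2+\varepsilon t\log\xi_j
$$
does not depend on $j$. Averaging with weights $\xi_j$ shows that it equals $t$. Averaging with weights $\eta_j$ then gives (6). Since $\varphi_\eta(x)\ge\ell_\eta(x,H)$, identity (6) yields uniqueness. The last assertion follows from Lemma 4. □

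**Remark 7.** A positive value $\Psi(x)$ is the largest $t>0$ for which some $y\in K$ satisfies the jointly convex constraint
$$
t+\tfrac12|x-y|_G^2+\varepsilon t\log\sum_j\exp\frac{\langle F_j(x),y-x\rangle}{\varepsilon t}\le0.
$$
Indeed, (6) gives equality at $(\Psi(x),H_{\xi(x)}(x))$. Conversely, by Jensen's inequality, every feasible pair satisfies $\ell_\eta(x,y)\ge tw(\eta)$ for all $\eta$. So $\Psi$ is evaluated by one convex program. This is a log-sum-exp smoothing, as in [7], but with a parameter proportional to the value being computed.

**Theorem 8.** *For every $s>1$, the function $\Psi^s$ is a $C^1$ gap function. If the $F_j$ belong to $C^{1,\alpha}$, then so does $\Psi^{1+\alpha}$.*

*Proof.* As $\Psi$ is locally Lipschitz, $\Psi^s$ has derivative zero wherever $\Psi=0$. Elsewhere its gradient is $s\Psi^{s-1}\nabla\Psi$, which tends to zero at such points. This proves the first assertion.

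For the second, work in a fixed ball and put $q(x,\xi)=\varphi_\xi(x)/w(\xi)$. Take $x,x'$ with $t=\Psi(x)\ge t'=\Psi(x')>0$, and set
$$
\delta=|x-x'|,\quad \xi=\xi(x),\quad\xi'=\xi(x'),\quad
\nu_j=\max\{\xi_j,\xi_j'\},\quad N^2=\sum_j\frac{(\xi_j-\xi_j')^2}{\nu_j}\le2.
$$
We have
$$
\operatorname{KL}(\xi\|\xi')+\operatorname{KL}(\xi'\|\xi)=\sum_j(\xi_j-\xi_j')(\log\xi_j-\log\xi'_j)\ge N^2.
$$
For $0<b\le a\le1$, one has $|a\log a-b\log b|\le(a-b)(1+|\log a|)$, and $a(1+|\log a|)^2$ is bounded. The Cauchy–Schwarz inequality therefore gives $|\xi-\xi'|+|w(\xi)-w(\xi')|\le CN$. By Lemma 3(i),
$$
|\nabla_xq(y,\xi)-\nabla_xq(y,\xi')|\le CN \tag{7}
$$
for every $y$ in the ball. Applying (6) at both points, and then (7) along $[x,x']$, we obtain
$$
\frac{\varepsilon t'}{W}N^2\le[q(x,\xi')-q(x,\xi)]-[q(x',\xi')-q(x',\xi)]\le C\delta N.
$$
Thus $N\le C\min\{1,\delta/t'\}\le C(\delta/t')^\alpha$.

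By (4), $\nabla_xq(\cdot,\xi)$ is $\alpha$-Hölder uniformly in $\xi$. Consequently,
$$
|t^\alpha\nabla\Psi(x)-(t')^\alpha\nabla\Psi(x')|\le C|t-t'|^\alpha+C(t')^\alpha(\delta^\alpha+N)\le C\delta^\alpha.
$$
If instead $t'=0$, the gradients of $\Psi^{1+\alpha}$ at $x$ and $x'$ differ by at most $Ct^\alpha\le C\delta^\alpha$. □

No monotonicity has been used so far. We turn to stationary points.

**Theorem 9.** *Let $s>1$.*

(i) *Under (SD), every stationary point of $\Psi^s$ solves (1).*

(ii) *Let $x\in K\setminus S$ and $\mu>0$. If $\langle d,J_j(x)d\rangle\ge\mu|d|^2$ for all $j$ and $d$, then*
$$
(\operatorname{sl}\Psi(x))^2\ge\frac{\mu}{W}\min\Big\{1,\frac{2\mu}{\lambda_{\max}}\Big\}\Psi(x). \tag{8}
$$
*In particular, under (PD), $\Psi^s$ has Łojasiewicz exponent $1-1/(2s)$.*

*Proof.* Let $x\in K\setminus S$ and $\xi=\xi(x)$, and take $d,u$ from Lemma 3. Then $x+d\in K$, and $d\ne0$ because $\varphi_\xi(x)>0$. By (3), $a:=-\langle u,d\rangle\ge0$. By (4),
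$$
-w(\xi)\langle\nabla\Psi(x),d\rangle=a+\langle d,J_\xi(x)d\rangle. \tag{9}
$$
All components of $\xi$ are positive, so (SD) makes $J_\xi(x)$ positive definite. Hence $x$ is not stationary, which proves (i).

In case (ii), put $\kappa=\min\{1,2\mu/\lambda_{\max}\}$. The right side of (9) is at least $\mu|d|^2$. It is also at least $\kappa(a+\frac12|d|_G^2)=\kappa w(\xi)\Psi(x)$. Multiplying these two bounds gives (8). Under (PD), a single $\mu$ serves on each bounded subset of $K$, and there $\operatorname{sl}\Psi^s\ge c\Psi^{s-1/2}$. □

Part (i) fails for $\psi$. Take $K=\mathbb R$, $G=1$, $F_1(x)=1$, and $F_2(x)=x$. Then (SD) holds and $S=(-\infty,0]$, but $\psi=1/2$ on $[1,\infty)$. The next result shows that, for $\Psi$, no weaker condition on the Jacobians at a point is sufficient by itself.

**Proposition 10.** *Let $A_1,\dots,A_p$ be matrices that violate the condition in (SD). There are a ray $K$ and affine mappings with $J_j=A_j$ such that $\Psi^s$ has a stationary point outside $S$.*

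*Proof.* If $\sum_j\xi_jA_j$ were positive definite for all positive $\xi\in B$, passing to the vertices would give the condition in (SD). So there are a positive $\xi\in B$ and a unit vector $e$ with $a:=\sum_j\xi_j\langle e,A_je\rangle\le0$. Put $K=\mathbb R_+e$, $g=|e|_G^2$, $t=(g/2-a)/w(\xi)>0$, and
$$
F_j(x)=\big(g/2+t-\varepsilon t\log\xi_j\big)e+A_j(x-e).
$$
Then $\langle F_\xi(e),e\rangle=g-a\ge g$, so $H_\xi(e)=0$. Moreover, $\ell_\eta(e,0)=tw(\eta)+\varepsilon t\operatorname{KL}(\eta\|\xi)$. It follows that $\Psi(e)=t$ and $\xi(e)=\xi$. Finally, (4) gives $\langle\nabla\varphi_\xi(e),e\rangle=(g-a)-g+a=0$. □

A convergence rate follows by the standard Łojasiewicz argument (cf. [17]). Let $P_K$ be the Euclidean projection onto $K$.

**Corollary 11.** *Assume (PD) and $F_j\in C^{1,1}$, and suppose that $L=\{x\in K:\Psi(x)\le\bar t\}$ is bounded. For every sufficiently small $\beta>0$ and every $x^0\in L$, the iterates*
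$$
x^{k+1}=P_K\big(x^k-\beta\nabla(\Psi^2)(x^k)\big)
$$
*stay in $L$ and converge to some $x^\infty\in S$. For $k\ge1$,*
$$
\Psi(x^k)\le C/k,\qquad|x^k-x^\infty|\le Ck^{-1/2},
$$
*where $C$ is independent of $x^0$.*

*Proof.* Let $\Lambda$ be a Lipschitz constant of $\nabla(\Psi^2)$ on a ball containing the unit neighborhood of $L$. Choose $\beta$ with $\beta\Lambda\le1$ and $\beta\max_L|\nabla(\Psi^2)|\le1$. Write $t_k=\Psi(x^k)$ and $\Delta_k=|x^{k+1}-x^k|$. The projection inequality and the descent lemma give, by induction, $x^{k+1}\in L$ and
$$
t_{k+1}^2\le t_k^2-\frac{\Delta_k^2}{2\beta},\qquad
\operatorname{sl}(\Psi^2)(x^{k+1})\le\frac{2\Delta_k}\beta. \tag{10}
$$
Together with (8), this yields $t_k^2\ge t_{k+1}^2(1+ct_{k+1})$. Since $t_{k+1}\le\bar t$, we get $1/t_{k+1}-1/t_k\ge c$ whenever $t_{k+1}>0$. Hence $t_k\le C/k$.

By (10) and the Cauchy–Schwarz inequality, $\sum_{i=k}^{2k-1}\Delta_i\le\sqrt{2\beta k}\,t_k\le Ck^{-1/2}$. Summing over the blocks that begin at $k,2k,4k,\dots$ proves convergence and the stated rate. The limit has $\Psi(x^\infty)=0$. □

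The level sets are bounded if the $F_j$ are strongly monotone on $K$ with modulus $\mu$. To see this, fix $z\in K$ and test $\varphi_\xi(x)$ with $y=x+\tau(z-x)$, where $\tau=\min\{1,\mu/\lambda_{\max}\}$. This gives $\varphi_\xi(x)\ge\frac12\tau\mu|x-z|^2-C|x-z|$, uniformly in $\xi$.

To reach higher smoothness with merely $C^1$ data, we will average $\Psi$ over a ball of radius proportional to $\Psi(x)$. The following lemma shows that $d(x):=H_{\xi(x)}(x)-x$ is a descent direction throughout such a ball.

**Lemma 12.** *Assume (PD), and let $D\subset K$ be compact. There are $\delta_0,c,C>0$ such that, if $x\in D\setminus S$ and $|x'-x|\le\delta_0\Psi(x)$, then*
$$
\Psi(x')>0,\qquad\langle\nabla\Psi(x'),d(x)\rangle\le-c\Psi(x),\qquad|d(x)|^2\le C\Psi(x).
$$

*Proof.* The last bound follows from (3) and (4). Put $t=\Psi(x)$ and $\delta=|x-x'|$. For small $\delta_0$, we have $\delta\le1$ and $t'=\Psi(x')\ge t/2$. By continuity, we may also assume that $\langle v,J_j(x')v\rangle\ge\mu|v|^2$ for all $j$ and $v$, with a fixed $\mu>0$.

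Let $\xi,H,d$ and $\xi',H',d',u'$ be the objects of Lemmas 3 and 6 at $x$ and $x'$, respectively. By (6) and Lipschitz continuity,
$$
\ell_{\xi'}(x',H)\ge tw(\xi')-C\delta\ge t'w(\xi')-C\delta=\ell_{\xi'}(x',H')-C\delta.
$$
Expanding the quadratic function $\ell_{\xi'}(x',\cdot)$ about $H'$ turns this into
$$
\langle u',H-H'\rangle+\tfrac12|H-H'|_G^2\le C\delta.
$$
Both terms are nonnegative by (3), so each is at most $C\delta$. In particular, $|d-d'|^2\le C\delta$.

Set $a=\langle u',x-H'\rangle$. Then $a\ge0$ by (3), and (4) gives
$$
a+\tfrac12|d'|_G^2\ge\varphi_{\xi'}(x')-C\delta\ge t-C\delta.
$$
Using (4) and Young's inequality, we conclude that
$$
\begin{aligned}
-w(\xi')\langle\nabla\Psi(x'),d\rangle
&=a-\langle u',H-H'\rangle+\langle d',J_{\xi'}(x')d\rangle\\
&\ge a+\tfrac\mu2|d'|^2-C\delta\ \ge\ ct-C\delta.
\end{aligned}
$$
Decreasing $\delta_0$ gives the assertion. □

The averaging below adapts Lieberman's construction of a regularized distance [18]. Lemma 12 ensures that it preserves the gradient inequality.

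**Theorem 13.** *Assume (PD). There is a function $R$ with $\frac23\Psi\le R\le2\Psi$ such that, for every $s=m+\alpha>1$, the function $R^s$ is a $C^{m,\alpha}$ gap function with Łojasiewicz exponent $1-1/(2s)$.*

*Proof.* Let $\zeta$ be a $C^\infty$ probability density supported in the unit ball, and let $b$ be a positive $C^\infty$ function on $\mathbb R^n$. We will require $b+|\nabla b|$ to lie below a prescribed positive constant on each shell $\{i-1\le|x|\le i\}$. Such a function exists: take $b=\sum_l b_l\chi_l$, where $\{\chi_l\}$ is a locally finite smooth partition of unity with compact supports and the $b_l>0$ are small enough. Define
$$
A(x,\tau)=\int\Psi\big(x+b(x)\tau z\big)\zeta(z)\,dz.
$$

Require that $3b\Psi\le1$ and $b\Lambda\le1/2$, where $\Lambda(x)$ is the Lipschitz constant of $\Psi$ on the unit ball about $x$. Then $A(x,\cdot)$ is a $\frac12$-contraction of $[0,3\Psi(x)]$ with $A(x,0)=\Psi(x)$. Its fixed point $R(x)$ satisfies $|R-\Psi|\le R/2$, which gives the stated comparison.

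*Smoothness.* The first derivatives of $(x,h)\mapsto\int\Psi(x+hz)\zeta(z)\,dz$ are convolutions of the locally bounded weak gradient of $\Psi$ with smooth kernels at scale $h$. Each further derivative costs a factor $O(1/h)$. Hence $A$ is $C^\infty$ for $\tau>0$, and its derivatives of order $i\ge1$ are $O(\tau^{1-i})$ on bounded sets.

At the fixed point, $\frac12\le1-A_\tau\le\frac32$. The implicit function theorem shows that $R$ is $C^\infty$ on $\{\Psi>0\}$, with gradient bounded on bounded sets. As $R$ is continuous at its zeros, it is locally Lipschitz.

Differentiate $R=A(x,R)$ a total of $i\ge2$ times. This expresses $(1-A_\tau)D^iR$ as a sum of terms, each consisting of a derivative of $A$ of order $l\ge2$ and $l$ derivatives of $x\mapsto(x,R(x))$ of total order $i$. By induction, each term is $O(R^{1-l}R^{l-i})$. Therefore
$$
|D^iR|\le C_iR^{1-i},\qquad|D^i(R^s)|\le C_iR^{s-i}
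$$
on bounded subsets of $\{R>0\}$. Since $R$ is locally Lipschitz, it follows that $R^s\in C^m$, with derivatives up to order $m$ vanishing on $\{R=0\}$.

For the Hölder estimate, first suppose that $|x-x'|\le cR(x)$ with $c$ small. Then $R\ge R(x)/2$ on $[x,x']$, and the bound with $i=m+1$ gives a difference of $m$th derivatives of at most $CR(x)^{\alpha-1}|x-x'|\le C|x-x'|^\alpha$. Otherwise $R(x),R(x')\le C|x-x'|$, and the bound with $i=m$ gives the same conclusion.

*Slope.* For $x\in K\setminus S$, write $x'=x+b(x)R(x)z$. Require $2b\le\delta_0$ on each shell, with $\delta_0$ from Lemma 12. Then
$$
(1-A_\tau)\nabla R(x)=\int\nabla\Psi(x')\zeta(z)\,dz+R(x)\nabla b(x)\int\langle\nabla\Psi(x'),z\rangle\zeta(z)\,dz.
$$
The inner product of the right side with $d(x)$ is at most $-c\Psi(x)+C|\nabla b(x)|\Psi(x)$, where $c,C$ depend on the shell but not on $b$. For small $|\nabla b|$, we obtain $\langle\nabla R(x),d(x)\rangle\le-c\Psi(x)/3$. Since $x+d(x)\in K$ and $|d(x)|^2\le C\Psi(x)$, it follows that $\operatorname{sl}R\ge cR^{1/2}$ on bounded subsets of $K\setminus S$. Thus $\operatorname{sl}R^s\ge cR^{s-1/2}$ there. □

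## 4. Optimality of the Exponent

We now show that no other gap function does better in the worst case. Both examples have $F_j(x)=x-a_j$, so every Jacobian is the identity. By Lemma 3(ii),
$$
S=P_K(\operatorname{conv}\{a_1,\dots,a_p\}). \tag{11}
$$
For all small $r>0$, each example provides points $x_r^\pm\in S$ whose first coordinates have opposite signs. These points tend to a common limit $\bar x$ as $r\to0$, and the segment $I_r=[x_r^-,x_r^+]$ satisfies
$$
\operatorname{dist}\big(I_r,\ S\cap\{x_1=0\}\big)\ge r/4. \tag{12}
$$
We denote its length by $|I_r|$.

**Example 14** ($p=n=4$). Let
$$
h(x_1,x_2)=\big(|x_1|^\pi+|x_2|^{2\pi}\big)^{1/\pi},\qquad K=\{x\in\mathbb R^4:x_3\ge h(x_1,x_2)\}.
$$
The function $h$ is convex, being the $\ell^\pi$ norm of $(|x_1|,x_2^2)$. Let the $a_j$ be $(\pm2,0,-1,0)$, $(0,0,-1,1)$, and $(0,2,-1,1)$. Their convex hull is
$$
Z=\{z:z_3=-1,\ 0\le z_2\le2z_4,\ |z_1|/2+z_4\le1\}.
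$$
A boundary point $x$ of $K$ with $x_2>0$ is the projection of exactly one point $z$ with $z_3=-1$, namely
$$
z=x+(1+x_3)\big(\partial_1h,\ 2x_2(x_2^2/x_3)^{\pi-1},\ -1,\ 0\big),\qquad\text{where }|\partial_1h|\le1. \tag{13}
$$

Put $g(\sigma)=(1+|\sigma|^\pi)^{1/\pi}$ and $y_r(\sigma)=(r^2\sigma,r,r^2g(\sigma),r)$. For $2\le|\sigma|\le3$, we have $g(\sigma)^{1-\pi}\le1/4$. For small $r$, the point (13) associated with $y_r(\sigma)$ therefore satisfies $|z_1|\le3/2$, $0\le z_2\le2r$, and $z_4=r$, so it lies in $Z$. Hence
$$
y_r(\sigma)\in S\qquad(2\le|\sigma|\le3). \tag{14}
$$
Take $x_r^\pm=y_r(\pm2)$ and $\bar x=0$. Then $|I_r|=4r^2$.

Now let $x=P_K(z)$ with $z\in Z$ and $x_1=0$. Since $z\notin K$, the point $x$ lies on the boundary, and $x_4=z_4\ge0$. If $x_2>0$, then $x_3=x_2^2$, and (13) gives $3x_2\le z_2\le2x_4$. Thus $3x_2-2x_4\le0$ on all of $S\cap\{x_1=0\}$. This linear function equals $r$ on $I_r$ and has norm $\sqrt{13}<4$, which proves (12).

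**Example 15** ($p=2$, $n=3$). On a small interval $[-\sigma_0,\sigma_0]$, let $v(\sigma)=e^{-1/|\sigma|}$ with $v(0)=0$, and put $U=v^2$ and $u=U'$. The functions $v$ and $U$ are smooth, even, and convex there, and we may assume $U''\le1/4$. Define
$$
h=\big(1+2(\sigma u-U)-u^2-v^2\big)^{1/2},\qquad X=(u,v,h).
$$
Let $K$ be the convex hull of the curve $X$, and let $a_{1,2}=\pm\sigma_0e_1$.

We claim that $P_K(\sigma e_1)=X(\sigma)$. Let $\Delta$ denote the increment from $\sigma$ to another parameter $\tau$. Since $|X|^2=1+2(\sigma u-U)$,
$$
\langle X(\sigma)-\sigma e_1,\Delta X\rangle=E-\tfrac12|\Delta X|^2,\qquad E:=U(\sigma)-U(\tau)-u(\tau)(\sigma-\tau).
$$
Convexity of $v$ gives
$$
E=(\Delta v)^2+2v(\tau)\big[v(\sigma)-v(\tau)-v'(\tau)(\sigma-\tau)\big]\ge(\Delta v)^2.
$$
Because $0\le4u'\le1$, we also have
$$
E=\int_\tau^\sigma(u-u(\tau))\ge4\int_\tau^\sigma(u-u(\tau))u'=2(\Delta u)^2.
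$$
Finally, $(\sigma u-U)'=\sigma u'$ yields
$$
|\Delta(h^2)|\le2(\sigma_0+\max|u|)|\Delta u|+2(\max v)|\Delta v|.
$$
For small $\sigma_0$, the function $h$ is close to $1$, and so $|\Delta h|\le(|\Delta u|+|\Delta v|)/4$. These estimates give $|\Delta X|^2\le2E$, which proves the claim.

By (11), $S$ is the curve $X$. It meets $\{x_1=0\}$ only at $\bar x=(0,0,1)$. Take $x_r^\pm=X(\pm1/|\log r|)$. Then $x_2=r$ on $I_r$, so (12) holds. Since $v,h$ are even and $u$ is odd, $|I_r|=4r^2\log^2r$.

The next two lemmas bound a gap function on $I_r$ from above and from below.

**Lemma 16.** *Let $f$ be a gap function.*

(i) *In either example, $f\in C^{1,\alpha}$ implies $\max_{I_r}f\le C|I_r|^{1+\alpha}$.*

(ii) *In Example 14, $f\in C^{m,\alpha}$ implies $\max_{I_r}f=O(r^{2(m+\alpha)})$, and $f\in C^m$ implies $\max_{I_r}f=o(r^{2m})$.*

*Proof.* (i) The function $f$ vanishes at both ends of $I_r$, so its derivative along $I_r$ vanishes somewhere. That derivative is therefore $O(|I_r|^\alpha)$ on all of $I_r$.

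(ii) We first show that no nonzero polynomial vanishes on the arc $\mathcal A=\{(\sigma,g(\sigma)):2\le\sigma\le3\}$. If one did, analyticity would give a nontrivial finite relation $\sum c_{ij}\sigma^i(g(\sigma)-1)^j=0$ for all $\sigma>0$. As $\sigma\downarrow0$, its terms have the pairwise distinct orders $\sigma^{i+\pi j}$, which is impossible. Hence $\max_{\mathcal A}|\cdot|$ is a norm on the finite-dimensional space of polynomials of degree at most $m$.

On $[-4,4]^2$, consider $f_r(a,b)=f(r^2a,r,r^2b,r)$, and let $Q_r$ be its Taylor polynomial of degree $m$ at the origin. The error $e_r=\max|f_r-Q_r|$ is $O(r^{2(m+\alpha)})$ in the first case and $o(r^{2m})$ in the second. By (14), $f_r=0$ on $\mathcal A$, so $|Q_r|\le e_r$ there. Equivalence of norms gives $|Q_r|\le Ce_r$, and hence $|f_r|\le Ce_r$, on the whole square. The image of this square in $\mathbb R^4$ contains $I_r$. □

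The following is a version of the Łojasiewicz length estimate (cf. [19]). To cover $C^1$ functions, we apply Lemma 5 on a space of paths, as in the proof of the mountain pass theorem in [16].

**Lemma 17.** *In either example, let $f$ be a $C^1$ gap function with Łojasiewicz exponent $\theta$. Then $r\le C(\max_{I_r}f)^{1-\theta}$ for all small $r$.*

*Proof.* Let $c$ be the constant in (2) for $D=\{x\in K:|x-\bar x|\le2\}$, and put $\phi=f^{1-\theta}/(c(1-\theta))$. Then $\operatorname{sl}\phi\ge1$ on $D\setminus S$.

Let $\Gamma$ be the space of continuous paths $[0,1]\to K$ from $x_r^-$ to $x_r^+$, with the uniform metric $\rho$. Put $\Phi(\gamma)=\max\phi\circ\gamma$, and let $\gamma_0$ parametrize $I_r$. Lemma 5 with $\lambda=1/4$ gives a path $\gamma$ with $\rho(\gamma,\gamma_0)\le4\Phi(\gamma_0)$. For small $r$, this path lies in $D$.

Suppose that $\Phi(\gamma)>0$. The set $M$ where $\phi\circ\gamma$ is maximal is then a compact subset of $(0,1)$. For each $\tau\in M$, there is $y\in K\setminus\{\gamma(\tau)\}$ with
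$$
\Big\langle\nabla\phi(\gamma(\tau)),\frac{y-\gamma(\tau)}{|y-\gamma(\tau)|}\Big\rangle<-\frac12.
$$
This inequality persists, with the same $y$, on a neighborhood of $\tau$ in $(0,1)$ where $\phi\circ\gamma>0$. Choose finitely many such neighborhoods covering $M$, with associated points $y_i$. Let $\chi_i\ge0$ be continuous and compactly supported in them, with sum at most $1$ everywhere and equal to $1$ near $M$. Put
$$
V=\sum_i\chi_i\frac{y_i-\gamma}{|y_i-\gamma|}.
$$
Then $|V|\le1$, and $\gamma+tV\in\Gamma$ for small $t>0$ by convexity of $K$. On a compact neighborhood of $M$, we have $\langle\nabla\phi(\gamma),V\rangle\le-1/2$. Outside it, $\phi\circ\gamma$ is bounded away from its maximum. Therefore $\Phi(\gamma+tV)\le\Phi(\gamma)-t/2+o(t)$, which contradicts Lemma 5.

So $\Phi(\gamma)=0$, and $\gamma$ lies in $S$. It must cross $\{x_1=0\}$, and (12) gives $r/4\le\rho(\gamma,\gamma_0)\le4\Phi(\gamma_0)$. □

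We can now state the main result.

**Theorem 18.** *Let $m\ge1$, $0<\alpha\le1$, $s=m+\alpha$, and $0\le\theta<1$. Fix $p\ge4$, and consider all problems (1), in all dimensions, with $p$ mappings of class $C^1$ satisfying (PD).*

(i) *Every such problem has a $C^{m,\alpha}$ gap function with Łojasiewicz exponent $\theta$ if and only if*
$$
\theta\ge1-\frac1{2s}.
$$

(ii) *Every such problem has a $C^m$ gap function with exponent $\theta$ if and only if $\theta>1-1/(2m)$.*

(iii) *One such problem has no $C^\infty$ gap function with any exponent $\theta<1$.*

*When $m=1$, assertion (i) holds for every $p\ge2$.*

*Proof.* Sufficiency in (i) follows from Theorem 13. For sufficiency in (ii), apply that theorem with $s$ slightly larger than $m$.

For necessity, repeat mappings in the examples to reach the given $p$. This leaves $S$ unchanged. In Example 14, Lemmas 16(ii) and 17 give $r=O(r^{2s(1-\theta)})$ for a $C^{m,\alpha}$ function, so $2s(1-\theta)\le1$. For a $C^m$ function they give $r=o(r^{2m(1-\theta)})$, so $2m(1-\theta)<1$. Letting $m\to\infty$ proves (iii).

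If $m=1$, Example 15 and Lemmas 16(i) and 17 give $r\le C(r^2\log^2r)^{s(1-\theta)}$. This again forces $2s(1-\theta)\le1$. □

For $p=1$, we have $\Psi=\varphi_1$ on $K$, and (8) shows that Fukushima's $C^1$ function has exponent $1/2$. That function is $C^{1,1}$ when $F_1$ is. The loss from $1/2$ to $3/4$ therefore begins with the second criterion.

The obstruction concerns stationarity and cannot be detected by error bounds. Indeed, when $S\ne\emptyset$, the square of a regularized distance to $S$ [20, Chapter VI] is a $C^{1,1}$ gap function comparable to $\operatorname{dist}(\cdot,S)^2$.

The same examples show that the rate in Corollary 11 cannot be improved in the worst case by choosing another $C^{1,1}$ gap function.

**Theorem 19.** *In either example, let $f$ be a $C^{1,1}$ gap function, and let $L\subset K$ be a neighborhood of $\bar x$ relative to $K$. Let $T:L\to L$ be continuous and satisfy, for some $b>0$,*
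$$
f(Tx)\le f(x)-b|Tx-x|^2\qquad\forall x\in L.
$$
*Suppose that $T^kx\to T^\infty x\in S$ for each $x\in L$, and put $E_k=\sup_{x\in L}|T^kx-T^\infty x|$. For all large $k$, we have $E_k\ge ck^{-1/2}$ in Example 14 and $E_k\ge ck^{-1/2}(\log k)^{-2}$ in Example 15.*

*Proof.* We may assume that $\liminf E_k=0$. Then $T^\infty$ is a uniform limit of continuous maps and is continuous. The decrease condition shows that it fixes $x_r^\pm$. Hence, for small $r$, some $x\in I_r$ has $(T^\infty x)_1=0$, and (12) gives $|T^\infty x-x|\ge r/4$.

On the other hand, the decrease condition, the Cauchy–Schwarz inequality, and Lemma 16(i) give
$$
|T^kx-x|\le\sqrt{kf(x)/b}\le C\sqrt k\,|I_r|.
$$
Thus $E_k\ge r/4-C\sqrt k\,|I_r|$. Choose $r=c_0k^{-1/2}$ in Example 14 and $r=c_0k^{-1/2}(\log k)^{-2}$ in Example 15. For a small fixed $c_0$ and all large $k$, this yields $E_k\ge r/8$. □

These lower bounds concern functions that represent all of $S$. They do not say that a single solution is hard to compute, since one may fix $\xi$ and solve a scalar problem.

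## 5. Stochastic Vector Variational Inequalities

We finish with an application to expected residual minimization. Let $F_j(x,\omega)$ be measurable in the random element $\omega$ and $C^1$ in $x$. Assume that, for every closed ball $D$,
$$
\mathbb E[\varrho_D^2]<\infty,\qquad\varrho_D(\omega):=1+\sum_j\max_{x\in D}\big(|F_j(x,\omega)|+|J_j(x,\omega)|\big). \tag{15}
$$
This includes the affine model with finite second moments in [5, Section 4].

Define $\Psi(x,\omega)$ by (5), and put $f=\sqrt{1+\Psi^2}-1$. As in Theorem 8, $f(\cdot,\omega)$ is a $C^1$ gap function for each realization. Its linear growth in $\Psi$ avoids the need for higher moments. For independent copies $\omega_1,\omega_2,\dots$ of $\omega$, set
$$
\Theta(x)=\mathbb E f(x,\omega),\qquad\Theta_k(x)=\frac1k\sum_{i=1}^kf(x,\omega_i).
$$
This objective differs from the one in [5]. Because it is smooth, the standard sample average argument applies to stationary points as well as to minimizers.

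**Lemma 20** (see [21, Chapter 7]). *Let $D$ be compact. Suppose that $g(x,\omega)$ is continuous in $x\in D$, measurable in $\omega$, and bounded in absolute value by an integrable function of $\omega$. Then its sample averages converge almost surely to $\mathbb Eg(\cdot,\omega)$, uniformly on $D$.*

**Theorem 21.** *Under (15), $\Theta$ is $C^1$. Almost surely, the following hold for every sequence $x^k\in K$ and each of its accumulation points $x^*$.*

(i) *If $x^k$ minimizes $\Theta_k$ on $K$, then $x^*$ minimizes $\Theta$ on $K$.*

(ii) *If $\operatorname{sl}\Theta_k(x^k)\to0$, then $x^*$ is stationary for $\Theta$.*

*Proof.* On a ball $D$, nonexpansiveness gives $|H_\xi(x,\omega)-x|\le C\varrho_D$. By (4) and Lemma 6, $|f|+|\nabla_xf|\le C\varrho_D^2$. The value $f(x,\omega)$ depends continuously on the vectors $F_j(x,\omega)$, so it is measurable. Its gradient is measurable as a limit of difference quotients.

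Dominated convergence shows that $\Theta\in C^1$ and $\nabla\Theta=\mathbb E\nabla_xf$. By Lemma 20, almost surely $\Theta_k\to\Theta$ and $\nabla\Theta_k\to\nabla\Theta$ uniformly on every ball. For fixed $y\in K$, pass to the limit along a subsequence converging to $x^*$ in
$$
\Theta_k(x^k)\le\Theta_k(y)\qquad\text{or}\qquad\langle\nabla\Theta_k(x^k),x^k-y\rangle\le\operatorname{sl}\Theta_k(x^k)\,|x^k-y|.
$$
This gives (i) and (ii), respectively. □
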